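\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\curv}{curv}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\fold}{fold}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Space-Filling Generative Manifolds:\\ Curvature, Codimension, and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

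\begin{document}
\maketitle

\begin{abstract}
When the input dimension $m$ of a generator is smaller than the dimension $d$ of the data manifold, the generator can approximate the data only by filling that manifold with an $m$-dimensional one. The filling manifold is expected to fold more and more sharply as the error $\epsilon$ decreases. We determine when this is true. If $m\le d-2$, it is false on every closed connected manifold: there are connected, closed, embedded, $\epsilon$-dense submanifolds whose curvature is bounded independently of $\epsilon$, and whose volume and reach have the optimal order. This holds even when the data manifold has no field of tangent $m$-planes. If $m=d-1$, the least possible curvature is bounded when the manifold fibers over a circle or a mirrored interval, and has order $1/\epsilon$ otherwise. We then ask the filling manifold to carry a distribution within Wasserstein distance $\epsilon$ of a $\beta$-H\"older density. For $m\le d-2$, we find the exact exponent of the bending and uneven stretching that this requires. It is $(1-2\beta)_+/(1+\beta)$ for curves and $(1-\beta)/(1+\beta)$ for $m\ge2$.
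\end{abstract}

\section{Introduction}

Generative adversarial networks \citep{goodfellow} and variational auto-encoders \citep{kingma} produce data by applying a learned map to a simple random input. Under the manifold hypothesis, the data lie on a $d$-dimensional manifold $\MM$, and \citet{dahal} prove that networks with $d+1$ inputs can approximate their distribution. In practice $d$ is unknown, so the chosen input dimension $m$ may be smaller than $d$.

\citet{wang} show that approximation survives such an underestimate. Their generator follows a lower-dimensional manifold that passes within $\epsilon$ of every point of $\MM$. They explain its cost by a geometric picture, in which the filling manifold is forced to fold ever more irregularly as $\epsilon\to0$. Their complexity estimates are upper bounds, and they leave lower bounds open. In particular, it is not known whether the folding is necessary.

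The picture agrees with the familiar constructions, which turn around at scale $\epsilon$. There is also a topological argument in its favor. Sheets that are almost flat, close together and disjoint ought to be almost parallel. In the limit they should form a foliation of $\MM$, and many manifolds, such as the sphere $S^4$, have no foliation of any intermediate dimension.

In this work, we show that this reasoning is correct only in codimension one. When $m\le d-2$, every closed manifold can be filled with bounded curvature, without self-intersection, and with no loss in the order of the volume. The sheets are interleaved like the layers of a fabric and need not be parallel. When $m=d-1$, the obstruction is real, and a foliation is not enough to remove it: the manifold has to fiber. There is no intermediate behavior between bounded curvature and curvature of order $1/\epsilon$.

We also identify a second cause of folding, which is roughness of the target density. For $m\le d-2$ we obtain upper and lower bounds with the same exponent for all H\"older classes. The exponent vanishes at one derivative when $m\ge2$, and already at half a derivative when $m=1$.

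Section 2 gives the definitions and reviews existing work. Section 3 states the results, and Section 4 illustrates them on three examples. Section 5 reduces the proofs to a sequence of lemmas, and Section 6 discusses open questions. The lemmas are proved in the Appendix.

\section{Preliminaries}

We write $c,C$ for positive constants that may change from line to line and never depend on $\epsilon$. The notation $a\asymp b$ means $cb\le a\le Cb$. Manifolds are smooth, and \emph{closed} means compact without boundary.

\subsection{Generative Models and Optimal Transport}

A generator is a map $g:[0,1]^m\to\RR^D$. It produces the distribution $g_\sharp(\rho)$, where $\rho$ is uniform on the cube. We compare this with a target $Q$ in the Wasserstein-1 distance, whose dual form is
\[
W_1(\mu,Q)=\sup\Big\{\int\psi\,dQ-\int\psi\,d\mu:\ \Lip(\psi)\le1\Big\}.
\]
On a compact set, $W_1$ metrizes weak convergence.

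\subsection{Space-filling Manifolds}

\begin{definition}
A closed embedded submanifold $\Sigma\subset\MM\subset\RR^D$ is \emph{$\epsilon$-space-filling} if every point of $\MM$ is at distance less than $\epsilon$ from $\Sigma$.
\end{definition}

This is the notion of \citet{wang} with two further requirements. We ask that $\Sigma$ lie in $\MM$, so that generated points belong to the data manifold. We also ask that $\Sigma$ have no boundary, since otherwise a thin ribbon along a curve would count as an $m$-dimensional filling.

\subsection{Curvature, Reach, and Folding}

Let $\II$ be the second fundamental form of $\Sigma$ in $\RR^D$, and let $\curv(\Sigma)$ be the maximum of $\|\II(v,v)\|$ over unit tangent vectors $v$. The reach is the largest radius within which points have a unique nearest point on $\Sigma$. By \citet[Theorem 4.18]{federer},
\begin{equation}\label{eq:reach}
\reach(\Sigma)=\inf_{x\ne y\in\Sigma}\frac{\|y-x\|^2}{2\dist(y-x,T_x\Sigma)}.
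\end{equation}
Curvature measures bending, while reach also detects different sheets that come close to each other.

A generator can shape a distribution by bending its image or by stretching it unevenly. The following quantity accounts for both.

\begin{definition}
Let $\mu=w\,\vol_\Sigma$, where $\Sigma$ is closed and $w>0$. The \emph{folding} of $\mu$ is
\[
\fold(\mu)=\curv(\Sigma)+\Lip(\log w),
\]
with the Lipschitz constant taken in the intrinsic metric of $\Sigma$.
\end{definition}

If a local parameterization satisfies $\|D^2g(v,v)\|\le K\|Dg\,v\|^2$, both terms are at most $C_mK$ for the image of Lebesgue measure. They are controlled by the intrinsic and the parameter-effects curvature of \citet{bates}, respectively.

\subsection{Existing Work}

\citet{bailey}, \citet{perekrestenko} and \citet{yang} construct ReLU generators with low-dimensional inputs. Their images are piecewise linear. \citet{wang} obtain smooth space-filling manifolds by interpolation, with no control of curvature. \citet{badger} and \citet{shchepin} construct surjections between cubes with the optimal H\"older exponent, which cannot be smooth. Approximation of measures by curves is studied by \citet{chauffert} and \citet{ehler}, where the rates are expressed through length or derivatives of a parameterization.

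Two results in geometry are close to our question. \citet{donaldson} constructs equidistributing submanifolds of codimension two in integral symplectic manifolds. At spacing $\epsilon$, his curvature bound is $O(1/\epsilon)$. \citet{thurston} proves that a closed connected manifold has a foliation of codimension one exactly when its Euler characteristic vanishes. The leaves have bounded curvature, but they are generally not closed. We know of no earlier determination of the least curvature of a space-filling manifold.

We work under the following assumptions. The second is needed only in Theorem~\ref{thm:density}.

\begin{assumption}\label{as:1}
$\MM\subset\RR^D$ is a closed connected submanifold of dimension $d\ge2$. We write $\nu$ for its volume measure, normalized to have mass one.
\end{assumption}

\begin{assumption}\label{as:2}
$Q=q\,\nu$ is a probability measure with $q\ge c_*$ and $|q(x)-q(y)|\le C_*\|x-y\|^\beta$. Here $0<c_*<1$, $C_*>0$ and $0<\beta\le1$ are fixed.
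\end{assumption}

\section{Main Theory}

We start from the following question: \emph{must a manifold bend more and more sharply in order to fill a manifold of higher dimension?} The answer is no as soon as two dimensions are missing.

\begin{theorem}[Filling Without Folding]\label{thm:main}
Under Assumption~\ref{as:1}, let $1\le m\le d-2$. There are constants $c,C,C_0,C_1,\dots$, depending only on $\MM$ and $m$, such that for every small $\epsilon>0$ there is a connected $m$-dimensional $\epsilon$-space-filling manifold $\Sigma_\epsilon\subset\MM$ with
\[
\sup_{\Sigma_\epsilon}\|\nabla^l\II\|\le C_l\quad(l\ge0),\qquad
\reach(\Sigma_\epsilon)\ge c\epsilon,\qquad
\vol(\Sigma_\epsilon)\le C\epsilon^{m-d}.
\]
\end{theorem}

No topological condition on $\MM$ is needed, and the orders of both the reach and the volume are optimal. If the reach exceeded $4\epsilon$, then moving a distance $3\epsilon$ in $\MM$ normally to $\Sigma_\epsilon$ would lead to a point farther than $\epsilon$ from $\Sigma_\epsilon$. For the volume, $\MM$ contains $c\epsilon^{-d}$ disjoint balls of radius $2\epsilon$. An $\epsilon$-space-filling manifold of bounded curvature has volume at least $c\epsilon^m$ in each of them.

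The remaining case depends on topology. We say that $\MM$ \emph{fibers} if there are a double cover $\widetilde\MM\to\MM$, with deck involution $\iota$, and a submersion $\Theta:\widetilde\MM\to\RR/\mathbb Z$ with $\Theta\circ\iota=-\Theta$. For the trivial cover, this says that $\MM$ is a fiber bundle over the circle. Otherwise the base is the circle modulo a reflection, that is, a mirrored interval.

\begin{theorem}[Dichotomy in Codimension One]\label{thm:codim1}
Under Assumption~\ref{as:1}, let $\mathsf K(\epsilon)$ be the infimum of $\curv(\Sigma)$ over all $\epsilon$-space-filling manifolds of dimension $d-1$, connected or not. As $\epsilon\to0$,
\[
\mathsf K(\epsilon)\asymp\begin{cases}1&\text{if $\MM$ fibers},\\ 1/\epsilon&\text{otherwise}.\end{cases}
\]
\end{theorem}

A manifold that fibers has infinite fundamental group and zero Euler characteristic. Hence the second alternative holds, for example, on all simply connected manifolds.

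We now turn from sets to distributions. Define
\[
\mathsf F_m(\epsilon,\beta)=\sup_Q\ \inf\{\fold(\mu):W_1(\mu,Q)\le\epsilon\}.
\]
Here $Q$ ranges over the targets in Assumption~\ref{as:2}, and $\mu=w\,\vol_\Sigma$ ranges over probability measures on connected closed embedded $m$-dimensional submanifolds of $\MM$.

\begin{theorem}[Sharp Folding Exponent]\label{thm:density}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $1\le m\le d-2$. Then
\[
\mathsf F_m(\epsilon,\beta)=\epsilon^{-\theta+o(1)},\qquad
\theta=\begin{cases}\dfrac{(1-2\beta)_+}{1+\beta}&m=1,\\[3mm]\dfrac{1-\beta}{1+\beta}&m\ge2.\end{cases}
\]
If $m\ge3$, then $\mathsf F_m\asymp\epsilon^{-\theta}$. If $\beta=1$, or if $m=1$ and $\beta>1/2$, then $\mathsf F_m$ is bounded. When $\theta>0$, the lower bounds hold for every $m<d$, even if $\Sigma$ may be any closed manifold immersed in $\RR^D$.
\end{theorem}

The lower bounds place no restriction on the volume of $\Sigma$, so a larger model cannot avoid them. For uniform measures on $\Sigma$ they are lower bounds on curvature itself. Finally, we express Theorem~\ref{thm:main} in terms of generators.

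\begin{corollary}\label{cor:generator}
Let $\Sigma_\epsilon$ be as in Theorem~\ref{thm:main}. For every probability measure $Q$ on $\MM$ there is a smooth embedding $g:[0,1]^m\to\Sigma_\epsilon$ with $W_1(g_\sharp(\rho),Q)\le2\epsilon$. The curvature of its image is bounded independently of $\epsilon$ and $Q$.
\end{corollary}

\section{Examples}

\subsection{Example 1: Curves on Surfaces}
On the flat two-torus, closed geodesics of slope $1/N$ become dense and have bounded curvature. On $S^2$, Theorem~\ref{thm:codim1} shows that every $\epsilon$-dense simple closed curve has curvature at least $c/\epsilon$ somewhere.

\subsection{Example 2: The Three-Sphere}
The sphere $S^3$ carries the Reeb foliation, but it does not fiber. Filling it by closed surfaces therefore requires curvature of order $1/\epsilon$, whereas it can be filled by a closed curve of bounded curvature. Lowering the input dimension from two to one removes the folding.

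\subsection{Example 3: Surfaces in the Four-Sphere}
Write points of $S^4$ as $(z,x)\in\mathbb C\times\RR^3$. The region $|z|\le1/2$ is filled by the two-spheres on which $z$ is constant. The region $|z|\ge1/4$ is sliced by the hypersurfaces on which $\arg z$ is constant. It can be covered by finitely many families of nested tori of fixed size, each torus lying in one slice. Tori from different families would cross, so we assign the families to different slices in rotation, with spacing of order $\epsilon$. The two-spheres are placed between these slices. This gives a disconnected filling of bounded curvature, although $S^4$ has no field of two-planes. It is the model for the general proof.

\section{Sketch of the Proof}

\subsection{Sketch Proof of Theorem~\ref{thm:main}}

Put $k=d-m\ge2$. Example 3 uses an open book decomposition \citep{winkelnkemper}, which not every manifold has. We use a weaker structure that always exists. It consists of a compact nowhere dense set $Y\subset\MM$, called the \emph{wall}, a foliation $\HH$ of codimension one on $\MM\setminus Y$, and a submersion $F$ from a neighborhood of $Y$ to $\RR^2$. The foliation may jump across the wall. Sheets will follow $\HH$ away from the wall and cross the wall inside fibers of $F$.

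\begin{definition}\label{def:bundle}
A \emph{bundle} is an open embedding $\Phi:S\times(-2,2)^k\to\MM$, where $S$ is a closed connected $m$-manifold, with the three properties below. Write $U$ for its image, $(s,t)\in\RR^{k-2}\times\RR^2$ for the parameter, and $\pi:U\to\RR^2$ for the coordinate $t=(t_1,t_2)$.
\begin{enumerate}
\item[(B1)] $\ker d\pi=\ker dF$ at all points of $U$ in some neighborhood of $Y$.
\item[(B2)] $U\setminus Y$ is a disjoint union of finitely many open sets, called \emph{zones}. On each zone, $\HH$ is given by the level sets of $h\circ\pi$ for a submersion $h:(-2,2)^2\to\RR$.
\item[(B3)] $S$ contains a cylinder $A\cong\Gamma\times[0,1]$ such that $S\setminus A$ is connected. Here $\Gamma$ is a closed connected $(m-1)$-manifold. The set $\Phi(A\times(-2,2)^k)$ lies in one zone, and $h(t)=t_2$ for that zone.
\end{enumerate}
The \emph{core} of the bundle is $\Phi(S\times(-1,1)^k)$.
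\end{definition}

\begin{lemma}\label{lem:cover}
One can choose $Y$, $\HH$ and $F$ so that $\MM$ is covered by the cores of finitely many bundles $\Phi_1,\dots,\Phi_n$.
\end{lemma}

These objects do not depend on $\epsilon$, which is the source of the curvature bound. Next we select sheets from the bundles. We may assume that $1/\epsilon$ is an integer, and we divide $[-1,1]^k$ into cubical cells of side $\epsilon$.

\begin{lemma}\label{lem:separate}
To each bundle $\Phi_i$ and each cell one can assign a sheet $\{\Phi_i(x,p(x)):x\in S_i\}$, where $p$ differs from the center of the cell by $O(\epsilon)$ in every $C^l$ norm, so that distinct sheets are at least $c\epsilon$ apart.
\end{lemma}

Call a family $\Sigma_\epsilon$ \emph{tame} if two conditions hold. First, each $\nabla^l\II$ is bounded independently of $\epsilon$. Second, for every $r>0$, points at intrinsic distance at least $r$ are at least $c(r)\epsilon$ apart in $\RR^D$.

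\begin{lemma}\label{lem:connect}
The sheets can be chosen so that two operations turn their union into a connected, tame, $C\epsilon$-space-filling manifold. The first reconnects neighboring sheets and locally moves them by $O(\epsilon)$ in every $C^l$ norm. The second removes $O(1/\epsilon)$ discs and inserts $O(1/\epsilon)$ necks, each of bounded volume.
\end{lemma}

The resulting manifold has volume $O(\epsilon^{-k})$. Fix $r$ small in terms of its curvature bound. The quotient in \eqref{eq:reach} is at least $c$ for pairs at intrinsic distance at most $r$, and at least $\|y-x\|/2\ge c\epsilon$ for all other pairs. Replacing $\epsilon$ by a constant multiple proves Theorem~\ref{thm:main}.

\subsection{Sketch Proof of Theorem~\ref{thm:codim1}}

Every closed submanifold of the bounded set $\MM$ has curvature at least $c$. For the general upper bound, take geodesic spheres of radius $\epsilon/8$ around a maximal $\epsilon/2$-separated set. This gives $\mathsf K(\epsilon)\le C/\epsilon$. If $\MM$ fibers, the sets $\Theta^{-1}(t)$ with $0<t<1/2$ project to disjoint closed embedded hypersurfaces. Their curvature is uniformly bounded and their union is dense, so finitely many of them are $\epsilon$-space-filling. The converse rests on the following lemma.

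\begin{lemma}\label{lem:line}
There is $c_0>0$ with the following property. If $\epsilon\le c_0$ and $\Sigma$ is an $\epsilon$-space-filling hypersurface with $\curv(\Sigma)\le c_0/\epsilon$, then $\MM$ has a smooth line field transverse to $\Sigma$ whose integral curves meet $\Sigma$ in every interval of length $10\epsilon$.
\end{lemma}

The rest is the classical passage from a cross-section to a fibration \citep{schwartzman}. The hypersurface cuts the integral curves into segments, which vary smoothly and have lengths bounded above and below. There is a smooth function $a>0$ on $\MM$ with integral one over every segment. To obtain it, take a small constant $a_0>0$ and a smooth $b\ge0$ that vanishes near $\Sigma$ and has positive integral over each segment. On a segment $I$, set
\[
a=a_0+b\,\frac{1-a_0|I|}{\int_Ib}.
\]
On the double cover that orients the line field, let $\Theta$ be the integral of $a$ since the last crossing, modulo one. It is a smooth submersion, and reversing the orientation changes its sign. Thus $\MM$ fibers. If $\MM$ does not fiber, we conclude that $\mathsf K(\epsilon)\ge c_0/\epsilon$.

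\subsection{Sketch Proof of Theorem~\ref{thm:density}}

\subsubsection{Lower Bound}

A manifold of curvature at most $K$ cannot follow spherical wave fronts of radius much smaller than $1/K$. The next lemma is a stationary phase estimate that makes this precise using only two derivatives.

\begin{lemma}\label{lem:osc}
Let $0<\alpha\le2$ and $\alpha<m$. There is $c_\alpha\in(0,1)$ with the following property. Let $\mu=w\,\vol_\Sigma$ have $\fold(\mu)\le K$, where $\Sigma$ is closed, immersed in $\RR^D$, and of dimension at least $m$. Put $R=c_\alpha/K$. If $0<\delta\le R$, and $\chi$ is smooth and supported in $B(a,R)$ with $|\chi|+R\|\nabla\chi\|\le C$, then
\[
\Big|\int\chi(x)\,e^{i\|x-a\|^2/(2R\delta)}\,d\mu(x)\Big|\le C(K\delta)^{\alpha/2}\mu(B(a,2R)).
\]
\end{lemma}

There is nothing to prove if $\theta=0$. Otherwise choose $\alpha>2\beta$ as in the lemma. For small $\delta$, put $K=c_1\delta^{2\beta/\alpha-1}$, so that $K\to\infty$ and $K\delta\to0$. Let $a$ run over a maximal $4R$-separated subset of $\MM$. Take cutoffs $0\le\chi_a\le1$ as in the lemma, equal to one on $B(a,R/2)$, and set
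\[
\psi(x)=\sum_a\chi_a(x)\cos\frac{\|x-a\|^2}{2R\delta},\qquad \bar\psi=\int\psi\,d\nu .
\]
Then $|\psi|\le1$ and $\Lip(\psi)\le C/\delta$. The balls $B(a,2R)$ are disjoint, so $|\int\psi\,d\mu|\le Cc_1^{\alpha/2}\delta^\beta$ for every probability measure $\mu$ with $\fold(\mu)\le K$. This includes $\mu=\nu$. Applying the lemma to $\nu$ with $\chi_a^2$ and $\delta/2$ also gives
\[
\int\psi^2\,d\nu=\tfrac12\sum_a\int\chi_a^2\,d\nu+o(1)\ge c.
\]
For a small constant $c_2$ independent of $c_1$, the density $q=1+c_2\delta^\beta(\psi-\bar\psi)$ satisfies Assumption~\ref{as:2}. If $c_1$ is small enough, then
\[
W_1(\mu,Q)\ge c\delta\Big(\int\psi\,dQ-\int\psi\,d\mu\Big)\ge c\delta^{1+\beta}.
\]
Hence $\mathsf F_m\ge c\,\epsilon^{-(1-2\beta/\alpha)/(1+\beta)}$. Take $\alpha=2$ if $m\ge3$, and let $\alpha\uparrow m$ if $m\le2$.

\subsubsection{Upper Bound, Case 1: $m\ge2$}

Let $\CC_K$ be the weak closure of the finite measures of folding at most $K$ on connected closed embedded $m$-dimensional submanifolds of $\MM$. The construction in Theorem~\ref{thm:main} gives the following.

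\begin{lemma}\label{lem:weights}
Let $1\le m\le d-2$. There is $K_0$ such that $u\,\nu\in\CC_{K_0+\Lip(\log u)}$ for every positive Lipschitz function $u$ on $\MM$.
\end{lemma}

Put $\delta_j=2^{-j}$ and $q_j=e^{\delta_j^2\Delta}q\ge c_*$. We use the standard heat semigroup bounds $\|\nabla^le^{t\Delta}q\|_\infty\le C_lt^{(\beta-l)/2}$ for $l\ge1$ and $t\le1$. With $X_j=-\int_{\delta_j^2}^{4\delta_j^2}\nabla e^{t\Delta}q\,dt$, they give
\begin{equation}\label{eq:heat}
q_j-q_{j-1}=\dv X_j,\qquad\|\nabla^lX_j\|_\infty\le C_l\delta_j^{1+\beta-l}\quad(l\ge0).
\end{equation}
By duality, $W_1(q_J\nu,Q)\le\sum_{j>J}\|X_j\|_\infty\le C\delta_J^{1+\beta}$. Choose $J$ with $\delta_J^{1+\beta}\asymp\epsilon$ so that this is at most $\epsilon/2$. Since $\Lip(\log q_J)\le C\delta_J^{\beta-1}$, Lemma~\ref{lem:weights} yields $\mathsf F_m\le C\epsilon^{-(1-\beta)/(1+\beta)}$.

\subsubsection{Upper Bound, Case 2: $m=1$}

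Curves can do better. We split each increment in \eqref{eq:heat} into pieces that vary slowly in one direction, and produce each piece by gently bending curves that run in that direction. The splitting is the angular decomposition familiar from harmonic analysis \citep{fefferman}.

\begin{lemma}\label{lem:curves}
If $m=1$ and $d\ge3$, then $q_J\nu\in\CC_K$ with $K\le C\big(1+\max_{j\le J}j^8\delta_j^{2\beta-1}\big)$.
\end{lemma}

With the same choice of $J$, this is bounded for $\beta>1/2$ and is at most $\epsilon^{-\theta+o(1)}$ for $\beta\le1/2$. Theorem~\ref{thm:density} follows.

\section{Discussion}

A deficit of two or more input dimensions forces a filling manifold of bounded curvature to have large volume and small reach, but it does not force sharp bending. One consequence concerns the proposal of \citet{wang} to detect the intrinsic dimension from a transition in complexity. Curvature alone cannot serve as the measure of complexity in such a test. By Lemma~\ref{lem:weights}, every positive Lipschitz density is a limit of $m$-dimensional distributions with bounded folding, for every $m\le d-2$.

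Several questions remain. First, our constants come from compactness arguments and are not explicit. Second, the topology of $\Sigma_\epsilon$ may become more complicated as $\epsilon\to0$, and Corollary~\ref{cor:generator} does not control the conditioning of $g$. It would be interesting to know when $\Sigma_\epsilon$ can be a sphere or a torus. Third, we have not determined the subpolynomial factors in Theorem~\ref{thm:density} for $m\le2$, or the folding exponent for $m=d-1$. Finally, these are existence and obstruction results, and they do not say which fillings are found by training.

\appendix
\section{Additional Proof Details}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
\textbf{Step 1: The wall.} Let $f$ be a Morse function on $\MM$ with distinct critical values. Near each critical point $o$, choose rescaled Morse coordinates $(x_1,x')$ on a neighborhood of $\Omega_o=[-3,3]\times\overline{B_1}$ such that
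\[
f=f(o)+\kappa_o\big(x_1^2+P(x')\big).
\]
Here $\kappa_o\ne0$, and $P$ is a nondegenerate quadratic form on $\RR^{d-1}$. Take the charts small enough that the intervals $f(\Omega_o)$ are disjoint.

Let $\chi$ be smooth, equal to $0$ on $[-1/2,1/2]$, and equal to $1$ outside $(-1,1)$. Let $E$ be the ball with center $v$ and radius $2\|v\|$, where $P(v)\neq0$. Take $v$ so small that $\overline E\subset B_1$ and $|\chi'P|<1$ on $\RR\times\overline E$. Put
\[
V_o=(-2,2)\times E,\qquad Y_o=[-2,2]\times\partial E,\qquad Y=\bigcup_oY_o.
\]
The function $H=x_1^2+\chi(x_1)P(x')$ has $\partial_1H\neq0$ on $\overline{V_o}\cap\{x_1\ne0\}$. Foliate $V_o$ by the levels of $H$ where $x_1\ne0$, and by the levels of $x_1$ where $|x_1|<1/2$. These agree on their overlap. Foliate the rest of $\MM\setminus Y$ by the levels of $f$. Near the ends $\{\pm2\}\times E$ the two definitions agree, so we obtain a foliation $\HH$ of $\MM\setminus Y$.

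Near $Y_o$, set $F=(x_1,P(x'))$. This is a submersion because $0\notin\partial E$. On each side of the wall, $\HH$ is locally given by a submersion of the plane composed with $F$. Moreover, no open piece of a fiber of $F$ lies in $Y$. Otherwise $P$ would be constant on an open subset of the connected sphere $\partial E$, and hence on all of it by analyticity. This is impossible, since $3v,-v\in\partial E$ and $P(3v)\neq P(-v)$.

By compactness, it remains to find a bundle whose central copy of $S$ contains a given point $y$. We may always shrink and reparameterize the parameter cube. Thus (B3) will follow from (B2) once the central copy of $A$ misses $Y$.

\textbf{Step 2: The case $y\notin Y$.} Take $S=S^1\times S^{m-1}$, or $S=S^1$ if $m=1$, with a short interval of the circle factor defining $A$. This manifold embeds as a hypersurface of $\RR^{m+1}\subset\RR^{d-1}$. Hence $S\times(-2,2)^{k-1}$ embeds in $\RR^{d-1}$. In a foliation chart $\RR^{d-1}\times\RR$ around $y$, away from $Y$, its product with an interval is a bundle.

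\textbf{Step 3: The case $y\in Y_o$ and $k\ge3$.} Use coordinates $\RR^{d-2}\times\RR^2$ near $y$ in which $F$ is the second projection. Since $m+1\le d-2$, the same $S$ embeds with trivial normal bundle in the fiber through $y$, in a small ball that misses $Y$. Move a point of $S\setminus A$ to $y$ by a diffeomorphism of the fiber that fixes $A$. Then take a tubular neighborhood in the fiber, and its product with a small square. Property (B1) holds.

\textbf{Step 4: The case $y\in Y_o$ and $k=2$.} Write $F(y)=(a,b)$. Extend $x_1$ from a neighborhood of $\Omega_o$ to a smooth function $u$ on $\MM$, and use for this step the global map
\[
F=\big(u,\ (f-f(o))/\kappa_o-u^2\big).
\]
Its fiber over $(a,b)$ is $\{u=a,\ f=f(y)\}$, which misses all the other Morse charts. Inside $\Omega_o$, the only possible singular point of this fiber is $(a,0)$. By relative transversality, we may choose $u$ so that the fiber is regular outside $\Omega_o$.

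We make two modifications of the following kind. Near a point of the fiber outside $Y$, choose coordinates on the target, centered at $(a,b)$, in which $F=(\phi,h)$ and $h$ is a submersion defining $\HH$. Then change $\phi$ within a small ball that misses $Y$, leaving $h$ unchanged.

The first modification is needed only if $b=0$. At the point $(a,0)\notin Y$ we may take $\phi=P(x')$, and $x'$ is a coordinate system on $\{h=0\}$. Add to $\phi$ a small nonzero multiple of a bump function that equals one near this point. On $\{h=0\}$, the only critical point in the ball is still $x'=0$, and its value is now nonzero. Thus $(a,b)$ becomes a regular value.

The second modification is needed only if $m\ge2$. Choose a point outside $Y$ on the component through $y$. Change $\phi$ near it so that its regular zero set in $\{h=0\}$ acquires a small handle $A=S^{m-1}\times[0,1]$. If $m=1$, the component is a circle, and $A$ is any short arc outside $Y$.

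Let $S$ be the component through $y$ of the modified fiber. It is closed and regular, so it has a product neighborhood whose projection is $F$. Property (B1) holds because nothing was changed near $Y_o$.

\textbf{Step 5: The zones in Steps 3 and 4.} Let $a=x_1(y)$. On a sufficiently thin bundle, $x_1$ stays close to $a$ inside $\Omega_o$. If $|a|>1$, then $\HH$ is given by $f$ on all of $U\setminus Y$, and one zone suffices. If $|a|\le1$, then $U$ misses the ends of $V_o$, and the zones are $U\cap V_o$ and $U\setminus\overline{V_o}$. In terms of $F=(F_1,F_2)$, the functions defining $\HH$ are $F_1^2+F_2$ outside, and $F_1$ or $F_1^2+\chi(F_1)F_2$ inside. The modifications in Step 4 preserve them. This proves (B2).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:separate}}

\begin{proof}
Put $U_i'=\Phi_i(S_i\times[-3/2,3/2]^k)$, and let $Y(r)$ be the open $r$-neighborhood of $Y$. Fix any $r_0>0$ so small that (B1) holds on $Y(5r_0)$ for all bundles. A \emph{plate} is a set $\Phi_i(S_i\times[-1,1]^{k-2}\times\{t\})$. We first separate plates, and then take sheets inside them.

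\textbf{Step 1: Separation near the wall.} For each bundle and each square of the $\epsilon$-grid of $[-1,1]^2$, we choose one value $t$. Its coordinate $t_2$ is that of the center of the square, and $t_1$ is within $\epsilon/8$ of the center. We claim that this can be done so that plates from different bundles are $c_1\epsilon$ apart in $Y(4r_0)$.

By (B1), the compact set $U_i'\cap U_j'\cap\overline{Y(4r_0)}$ is covered by finitely many open sets on which $\pi_j=\vartheta\circ\pi_i$ for a bi-Lipschitz map $\vartheta$. Treat the bundles in order. If the plate $t$ of bundle $j$ comes within $c_1\epsilon$ of an earlier plate $t'$ in $Y(4r_0)$, then
\[
\|t-\vartheta(t')\|\le Cc_1\epsilon
\]
for one of these maps. The values $t'$ of each earlier bundle are $\epsilon/2$-separated. Hence only a bounded number of these forbidden discs meet a given square. For small $c_1$, they cannot cover the segment of length $\epsilon/4$ from which $t$ is to be chosen. This proves the claim.

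\textbf{Step 2: Separated slices.} Let $Z$ be a zone of bundle $i$, with function $h$. Its \emph{slice} at level $\lambda$ is the part of the compact set $(Z\cap U_i')\setminus Y(r_0)$ on which $h\circ\pi_i=\lambda$. Fix $c_2$ much smaller than $c_1$. For each zone, select one level in the middle half of each interval of the $c_2\epsilon$-grid of $\RR$.

Where two zones overlap, their functions define the same foliation. On the compact sets above, they are therefore related by finitely many bi-Lipschitz maps of intervals. The argument of Step 1, now in one dimension, allows us to select the levels so that distinct selected slices are at least $c_3\epsilon$ apart.

\textbf{Step 3: Moving the plates into slices.} For each plate $t$ and each zone $Z$ of its bundle, choose $t_Z$ such that $\|t_Z-t\|\le Cc_2\epsilon$ and $h(t_Z)$ is a selected level. This is possible because $h$ is a submersion. Call the plates of one bundle with a common $t_2$ a \emph{row}. For the zone in (B3), take $t_Z=(t_1,\lambda)$, with one $\lambda$ for the entire row. Different rows then have different values of $\lambda$.

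Let $\zeta:\MM\to[0,1]$ be smooth, equal to $0$ on $Y(r_0)$, and equal to $1$ outside $Y(2r_0)$. Move each point $y=\Phi_i(x,s,t)\in Z$ of a plate to
\[
\Phi_i\big(x,s,t+\zeta(y)(t_Z-t)\big),
\]
and leave points of $Y$ fixed. This is smooth, because $\zeta$ vanishes near $Y$. The displacement is $O(\epsilon)$ in every $C^l$ norm, and at most $Cc_2\epsilon$ pointwise.

Plates of one bundle remain separated by their $t$-coordinates. Plates of different bundles remain separated in $Y(3r_0)$ by Step 1. Outside $Y(5r_0/2)$ they lie in different selected slices, and so they are separated by Step 2. Finally, take as sheets the subsets of the moved plates on which $s$ equals the center of a cell.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:connect}}

We keep the notation of the preceding proof. A neck of bounded curvature needs a layer of its own, and only $O(1/\epsilon)$ layers are available for about $\epsilon^{-k}$ sheets. We therefore connect each row first by a braid, as in the cabling of a knot, and use necks only between layers.

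\begin{proof}
\textbf{Step 1: Choices independent of $\epsilon$.} For each $i$, fix $x_i\in A_i$ and take the arc $t_2\mapsto\Phi_i(x_i,0,(0,t_2))$ with $|t_2|\le5/4$. For each pair of overlapping cores, take a short arc transverse to $\HH$ in their intersection, outside $Y$. Since $d\ge3$, a small perturbation makes all these arcs disjoint. Choose $r_0$ so that $Y(4r_0)$ misses the arcs and all the sets $\Phi_i(A_i\times[-3/2,3/2]^k)$.

For $|\lambda|\le9/8$, the arcs meet $\Phi_i(A_i\times[-1,1]^{k-1}\times\{\lambda\})$ in finitely many points, by transversality. Hence there is a closed interval $I_{i,\lambda}\subset[0,1]$ for which
\begin{equation}\label{eq:site}
\Phi_i\big((\Gamma_i\times I_{i,\lambda})\times[-1,1]^{k-1}\times\{\lambda\}\big)
\end{equation}
misses the arcs. The same interval works for nearby $\lambda$. By compactness, finitely many intervals suffice, and the sets \eqref{eq:site} stay a fixed distance from the arcs.

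Around each arc take a thin foliation chart $B_3\times I$, called a \emph{box}, with the arc as $\{0\}\times I$. Here $B_r$ is the ball of radius $r$ in rescaled coordinates on $\RR^{d-1}$, and the plaques of $\HH$ are the sets $B_3\times\{z\}$. Make the boxes disjoint, and at positive distance from $Y(3r_0)$ and from the sets \eqref{eq:site}. Also make them so thin that a plaque meeting $\Phi_i(S_i\times[-9/8,9/8]^k)$ lies in $U_i'$.

A plaque that meets a sheet then lies in a selected slice. Consequently, the heights of such plaques are at least $2c_4\epsilon$ apart. All sheets meeting one plaque come from one bundle. If the slice belongs to the zone in (B3), they come from one row.

\textbf{Step 2: Braiding a row.} Over $A_i$, the sheets of a row have constant parameters $(p_1,\lambda),\dots,(p_N,\lambda)$. There is one $p_j$ within $\epsilon/8$ of the center of each cell of $[-1,1]^{k-1}$. Number them along a path through the grid, so that consecutive cells share a face.

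On the first half of $I_{i,\lambda}$, exchange $p_{2j-1}$ with $p_{2j}$ for all $j$. On the second half, exchange $p_{2j}$ with $p_{2j+1}$. An exchange of $p$ and $p'$ replaces their constant parameters by
\[
\Big(\frac{p+p'}2\pm\frac{p-p'}2\cos\varphi,\ \ \lambda\pm c_5\epsilon\sin\varphi\Big).
\]
Here $\varphi$ is a fixed smooth function on the half-interval that rises from $0$ to $\pi$ and is constant near the ends.

The two strands stay $c\epsilon$ apart, and their derivatives are $O(\epsilon)$. Different pairs stay well inside different pairs of cells. If $c_5$ is much smaller than $c_3$, the strands also stay $c\epsilon$ away from all other slices and their braids. Thus the union remains tame. The product of these transpositions is an $N$-cycle, because they are the edges of a path on $N$ vertices. Since $S_i\setminus(\Gamma_i\times I_{i,\lambda})$ is connected, the row has become connected. Nothing has changed inside the boxes.

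\textbf{Step 3: Constructing necks.} In each box we consider only heights in a fixed compact subinterval of the interior of $I$. For the box of bundle $i$, we take it large enough to include all rows of that bundle. Call a height $z$ \emph{active} if a sheet meets $B_1\times\{z\}$. For each active height, choose one such point. Near it, on the same sheet, choose two small discs of fixed radius, a fixed distance apart. One is reserved for an upward neck and the other for a downward neck.

Let $z<z'$ be consecutive active heights, and project their two reserved discs to $B_2$. There is an immersion $T:S^{m-1}\times[0,1]\to B_2$ such that:
\begin{enumerate}
\item near $u=0$ and $u=1$, the map $T(\omega,u)$ parameterizes inner collars of the two discs;
\item each $T(\cdot,u)$ is an embedding;
\item $T(\omega,u)\in B_{1/2}$ for $1/3\le u\le2/3$.
\end{enumerate}
Indeed, since $m<d-1$, each collar can be bent into a thin tube around a normal direction. Join the two tubes along an immersed curve through the origin. The pairs of discs range over a $C^\infty$-compact family independent of $\epsilon$, and a choice of $T$ for one pair can be perturbed to serve all nearby pairs. Thus $T$ can be taken from a fixed $C^\infty$-compact family of immersions with these properties.

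Fix a smooth strictly increasing function $\psi_0:[0,1]\to[0,1]$ that is onto and has all derivatives zero at both ends. Fix also a smooth nondecreasing $\psi_1$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Replace the two discs by the neck
\[
(\omega,u)\longmapsto\big(T(\omega,u),\ z+c_4\epsilon\,\psi_0(u)+(z'-z-c_4\epsilon)\,\psi_1(u)\big).
\]
It joins the sheets smoothly, and all derivatives of its second fundamental form are uniformly bounded.

We check separation. Two points of the neck whose values of $u$ differ by a fixed amount differ in height by at least $c\epsilon$. On short intervals of $u$, the map $T$ is uniformly bi-Lipschitz, by property 2 and compactness. Near either end, the neck is a graph over the removed disc. There it is horizontally $c\epsilon$ away from the other sheets in that plaque and from the other reserved disc. Away from its ends, it is vertically $c\epsilon$ away from everything at heights at most $z$ or at least $z'$, including all other necks.

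Any sheet at a height strictly between $z$ and $z'$ misses $B_1$. By property 3, it is far from the middle third of the neck. The two outer thirds are within $c_4\epsilon$ in height of $z$ or $z'$, so they are at least $c_4\epsilon$ from that sheet. Therefore inserting any collection of these necks preserves tameness.

\textbf{Step 4: Connectedness and density.} Go through the possible necks one at a time. Insert a neck only if its two discs currently lie on different components, in which case it joins them by a connected sum. At the end, the chosen sheets at all active heights of any one box lie in one component.

Every row of bundle $i$ has an active height in the box of that bundle, so all its rows are joined. The box of an overlapping pair has active heights from both bundles, so they are joined too. The cores cover the connected manifold $\MM$, and hence the result is connected. There are $O(1/\epsilon)$ necks.

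Before the discs were removed, the union was $C\epsilon$-space-filling. A ball of radius $L\epsilon$ around a removed point met at least $cL^k$ sheets, for large fixed $L$. It meets at most $CL$ active plaques, and only one sheet was cut in each. Since $k\ge2$, for a sufficiently large constant $L$ the ball still meets a sheet. The final manifold is therefore $C\epsilon$-space-filling.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:line}}

\begin{proof}
In this proof, $o(1)$ refers to the limit $c_0\to0$. Magnify lengths by $1/\epsilon$. On balls of any fixed radius, $\MM$ is then $C^1$-close to a $d$-plane, and intrinsic discs of $\Sigma$ are $C^1$-close to hyperplanes in it.

We claim that the tangent spaces of $\Sigma$ at points within $30\epsilon$ of each other make an angle $o(1)$. Otherwise, along a sequence of counterexamples, two magnified sheets would converge to nonparallel hyperplanes. These meet transversally, so the sheets would eventually meet transversally as well. This contradicts embeddedness.

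Choose a partition of unity $\{\chi_j\}$ on $\MM$, with $\chi_j$ supported in a ball of radius $2\epsilon$ around a point $x_j\in\Sigma$. Let $n_j\in T_{x_j}\MM$ be a unit normal to $\Sigma$. By the claim, the quadratic form
\[
v\longmapsto\sum_j\chi_j(y)\langle v,n_j\rangle^2\qquad(v\in T_y\MM)
\]
is within $o(1)$ of a rank-one projection. Its top eigenspace is therefore a smooth line field. At $y$, this line makes an angle $o(1)$ with the normal at every point of $\Sigma$ within $20\epsilon$. In particular, it is transverse to $\Sigma$.

An integral segment of length $10\epsilon$ turns by $o(1)$. Its midpoint is within $\epsilon$ of a point of $\Sigma$. After magnification, the sheet through that point is almost a hyperplane perpendicular to the segment. The endpoints of the segment lie on opposite sides of this sheet, so the segment meets it.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:osc}}

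\begin{proof}
All derivatives are taken along $\Sigma$. Put $\phi=\|x-a\|^2/2$, $\tau=R\delta$ and $G=\|\nabla\phi\|^2+\tau$. On $B(a,2R)$ we have $G\le5R^2$, and the Hessian
\[
\nabla^2\phi=\mathrm{Id}+\langle\II,x-a\rangle
\]
is within $2c_\alpha$ of the identity. Choose $c_\alpha$ so that $m(1-2c_\alpha)>\alpha(1+2c_\alpha)$. Then
\[
\dv(G^{-\alpha/2}\nabla\phi)=G^{-\alpha/2}\Big(\Delta\phi-\alpha\frac{\nabla^2\phi(\nabla\phi,\nabla\phi)}G\Big)\ge c\,G^{-\alpha/2}.
\]
Let $0\le\zeta\le1$ equal one on $B(a,R)$ and be supported in $B(a,2R)$, with $\|\nabla\zeta\|\le C/R$. Multiply by $\zeta^2$ and integrate by parts, using $\|\nabla\log w\|\le1/R$. This gives
\[
\int\zeta^2G^{-\alpha/2}d\mu\le\frac CR\int\zeta\,G^{(1-\alpha)/2}d\mu
\le\frac CR\Big(\int\zeta^2G^{-\alpha/2}d\mu\Big)^{1/2}\Big(\int_{B(a,2R)}G^{1-\alpha/2}d\mu\Big)^{1/2}.
\]
Since $\alpha\le2$, we obtain
\begin{equation}\label{eq:hardy}
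\int_{B(a,R)}G^{-\alpha/2}\,d\mu\le CR^{-\alpha}\mu(B(a,2R)).
\end{equation}
Now use the identity
\[
e^{i\phi/\tau}=\frac\tau Ge^{i\phi/\tau}+\frac{\tau}{iG}\big\langle\nabla\phi,\nabla e^{i\phi/\tau}\big\rangle
\]
and integrate the second term by parts. We have $|\dv(\nabla\phi/G)|\le C/G$, and $\|\nabla\phi\|\le R$ on the support of $\chi$. Hence
\[
\Big|\int\chi e^{i\phi/\tau}d\mu\Big|\le C\int_{B(a,R)}\frac\tau G\,d\mu\le C\int_{B(a,R)}\Big(\frac\tau G\Big)^{\alpha/2}d\mu.
\]
The lemma follows from \eqref{eq:hardy}, because $\tau/R^2=K\delta/c_\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
Let $\omega:\RR^k\to[0,1/2]$ be smooth and positive exactly on $(-1,1)^k$. By the coarea formula,
\begin{equation}\label{eq:coarea}
\sum_i\int\omega(p)\,\vol_{\Phi_i(S_i\times\{p\})}\,dp=u_0\,\nu,
\end{equation}
where $u_0$ is smooth. It is positive because the cores cover $\MM$.

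Let $\Sigma$ be the manifold of Lemma~\ref{lem:connect}, let $\mathcal N$ be the union of its necks, and fix $0<\gamma<1/2$. A point $y\in\Sigma\setminus\mathcal N$ comes from a definite bundle, where it has a parameter $p(y)$. Define $w=1$ on $\mathcal N$, and elsewhere
\[
w(y)=\max\big\{\gamma+\omega(p(y)),\ e^{-\dist_\Sigma(y,\mathcal N)}\big\}.
\]
This function is continuous. Since $\|\nabla p\|=O(\epsilon)$ along $\Sigma$, we have $\Lip(\log w)\le1$ for small $\epsilon$.

The exponential matters only within intrinsic distance $\log(1/\gamma)$ of a neck. There are $O(1/\epsilon)$ necks, and the curvature is bounded. By volume comparison, this region has volume $O_\gamma(1/\epsilon)=o(\epsilon^{-k})$. The removed discs are negligible for the same reason.

The rest of $\epsilon^kw\,\vol_\Sigma$ is a Riemann sum for \eqref{eq:coarea}, up to $C^1$ displacements of size $O(\epsilon)$ and a measure of mass $O(\gamma)$. Letting first $\epsilon\to0$ and then $\gamma\to0$ shows that $u_0\nu\in\CC_C$. Multiplying the weights by $u/u_0$ proves the lemma.
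\end{proof}

\subsection{Proof of Lemma~\ref{lem:curves}}

\begin{proof}
\textbf{Step 1: Curves can be added.} For $K\ge1$, any finite sum of weighted closed curves of folding at most $K$ belongs to $\CC_{CK}$, with $C$ independent of the number of curves. To see this, traverse each curve $n$ times with its weight divided by $n$. Join the curves cyclically by arcs of curvature at most $CK$, long enough to interpolate the logarithms of the weights with slope at most one. The arcs do not depend on $n$ and carry mass $O(1/n)$. Since $d\ge3$, an arbitrarily small $C^2$ perturbation makes the resulting curve embedded. By taking weak limits, the same conclusion holds for integrals of such curves, and for sums of these with elements of $\CC_K$.

\textbf{Step 2: Splitting an increment.} Cover $\MM$ by the unit balls of finitely many charts $B_{100}\subset\RR^d$ in which $\nu$ is a constant multiple of Lebesgue measure. By \eqref{eq:heat} and a partition of unity, $q_j-q_{j-1}$ is a sum of boundedly many terms of the form $\partial_1u$, after relabeling coordinates. Here $u$ is supported in $B_1$, and $\|D^lu\|_\infty\le C_l\delta^{1+\beta-l}$ with $\delta=\delta_j$.

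Let $j>j_0$, where $j_0$ is a large constant, and put $N=\lfloor\delta^{-\beta}j^{-4}\rfloor$. Note that $N\delta\le1$. Take $N$ equally spaced unit vectors $e$ in the $(x_1,x_2)$-plane, and write $e^\perp$ for the perpendicular direction in that plane. Let $\{a_e(\xi)\}$ be a smooth angular partition of unity on $\RR^2\setminus\{0\}$, adapted to sectors of angle $O(1/N)$ around these vectors.

Apply the Fourier multiplier $a_e(\xi)\,\xi_1/\langle\xi,e\rangle$ to $u$ in its first two variables, and let $u_e$ be the real part of the result. Then $\partial_1u=\sum_e\partial_eu_e$, and
\begin{equation}\label{eq:sector}
\|\partial_{e^\perp}^bD^lu_e\|_\infty\le Cj\,\delta^{1+\beta-l}(N\delta)^{-b}\qquad(b+l\le2).
\end{equation}
Indeed, the part of the multiplier at $\|\xi\|\asymp2^n$ is a smooth bump adapted to a rectangle of size $2^n\times2^n/N$. After applying $\partial_{e^\perp}^b$, its kernel has $L^1$ norm at most $C(2^n/N)^b$. The corresponding dyadic part of $D^lu$ is bounded by $C\delta^{1+\beta-l}\min\{1,(2^n\delta)^{-3}\}$. Summing over $n\ge0$ gives \eqref{eq:sector}. The frequencies $\|\xi\|\le1$ contribute at most $CN^{-b}\delta^{1+\beta-l}$, because $u$ has bounded support.

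Let $\chi$ be supported in $B_2$ and equal to one on $B_1$. Put $v_e=j^2N\chi u_e$. Then
\begin{equation}\label{eq:split}
\partial_1u=\frac1{j^2N}\sum_e\partial_ev_e-\sum_eu_e\,\partial_e\chi .
\end{equation}
By \eqref{eq:sector}, the last sum has $C^1$ norm at most $Cj^{-3}$, and
\begin{equation}\label{eq:v}
\|\partial_{e^\perp}^bD^lv_e\|_\infty\le Cj^{-1}\delta^{1-l}(N\delta)^{-b}\qquad(b+l\le2).
\end{equation}

\textbf{Step 3: Realizing one direction.} There is a smooth density $\sigma_e\ge0$, compactly supported in the chart and equal to one on $B_2$, that is an integral of arclength measures on closed curves of bounded curvature. These curves can be taken to cross $B_2$ as segments parallel to $e^\perp$. For example, take a large smooth racetrack with a straight side through the origin, and give smooth weights to its parallel curves and their translates in $x_3,\dots,x_d$. We obtain all $\sigma_e$ by rotating one such density.

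By \eqref{eq:v}, $|\partial_ev_e|\le1/2$ for large $j_0$. Thus $T(x)=x+v_e(x)e$ is a diffeomorphism, equal to the identity outside $B_2$, with Jacobian $1+\partial_ev_e$. Its inverse pushes the density $\sigma_e$ to $\sigma_e+\partial_ev_e$.

The inverse takes each segment to a graph $y(t)$, where $t$ and $y$ are the coordinates along $e^\perp$ and $e$. Writing $v=v_e$, the quantity $y+v$ is constant on this graph. Hence \eqref{eq:v} gives
\[
y'=-\frac{v_t}{1+v_y}=O(N^{-1}),\qquad
y''=-\frac{v_{tt}+2v_{ty}y'+v_{yy}(y')^2}{1+v_y}=O(N^{-2}\delta^{-1}).
\]
The weight of the graph with respect to arclength is $(1+(y')^2)^{-1/2}$, whose logarithmic derivative is at most $|y''|$. Returning to $\MM$ through the fixed chart, we conclude that $(\sigma_e+\partial_ev_e)\nu$ is an integral of weighted closed curves of folding at most
\[
C(1+N^{-2}\delta^{-1})\le C(1+j^8\delta_j^{2\beta-1}).
\]

\textbf{Step 4: Summation.} If $J\le j_0$, apply Lemma~\ref{lem:weights} directly. Otherwise sum \eqref{eq:split} over all terms with $j_0<j\le J$, and write
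\[
q_J=\sum\frac{\sigma_e+\partial_ev_e}{j^2N}+r.
\]
The remainder satisfies $\|r-q_{j_0}\|_{C^1}\le C\sum_{j>j_0}j^{-2}$. For large $j_0$, it is at least $c_*/2$ and is uniformly Lipschitz. Therefore $r\nu\in\CC_C$ by Lemma~\ref{lem:weights}. Steps 1 and 3 complete the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:generator}}

\begin{proof}
A measurable nearest-point map sends $Q$ to a measure on $\Sigma_\epsilon$ at cost at most $\epsilon$. Approximate this measure within $\epsilon/2$ by a smooth positive density on $\Sigma_\epsilon$. Since $\Sigma_\epsilon$ is closed and connected, the complement of the cut locus of a point has full measure and is diffeomorphic to $\RR^m$. Restricting the density to a sufficiently large cube in these coordinates, and normalizing, costs at most another $\epsilon/2$. The resulting smooth positive density on a closed cube is the image of $\rho$ under a diffeomorphism, given by its successive conditional quantile functions. Composing with the coordinates gives $g$.
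\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Badger and Palmer(2026)]{badger} Badger, M. and Palmer, K. (2026). Space-filling surfaces: sharp H\"older continuous parameterizations from squares to cubes. arXiv:2608.21246.

\bibitem[Bailey and Telgarsky(2018)]{bailey} Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Bates and Watts(1980)]{bates} Bates, D.~M. and Watts, D.~G. (1980). Relative curvature measures of nonlinearity. \emph{Journal of the Royal Statistical Society, Series B} 42.

\bibitem[Chauffert et~al.(2017)]{chauffert} Chauffert, N., Ciuciu, P., Kahn, J. and Weiss, P. (2017). A projection method on measures sets. \emph{Constructive Approximation} 45.

\bibitem[Dahal et~al.(2022)]{dahal} Dahal, B., Havrilla, A., Chen, M., Zhao, T. and Liao, W. (2022). On deep generative models for approximation and estimation of distributions on manifolds. \emph{Advances in Neural Information Processing Systems} 35.

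\bibitem[Donaldson(1996)]{donaldson} Donaldson, S.~K. (1996). Symplectic submanifolds and almost-complex geometry. \emph{Journal of Differential Geometry} 44.

\bibitem[Ehler et~al.(2021)]{ehler} Ehler, M., Gr\"af, M., Neumayer, S. and Steidl, G. (2021). Curve based approximation of measures on manifolds by discrepancy minimization. \emph{Foundations of Computational Mathematics} 21.

\bibitem[Federer(1959)]{federer} Federer, H. (1959). Curvature measures. \emph{Transactions of the American Mathematical Society} 93.

\bibitem[Fefferman(1973)]{fefferman} Fefferman, C. (1973). A note on spherical summation multipliers. \emph{Israel Journal of Mathematics} 15.

\bibitem[Goodfellow et~al.(2014)]{goodfellow} Goodfellow, I. et al. (2014). Generative adversarial nets. \emph{Advances in Neural Information Processing Systems} 27.

\bibitem[Kingma and Welling(2013)]{kingma} Kingma, D.~P. and Welling, M. (2013). Auto-encoding variational Bayes. arXiv:1312.6114.

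\bibitem[Perekrestenko et~al.(2021)]{perekrestenko} Perekrestenko, D., Eberhard, L. and B\"olcskei, H. (2021). High-dimensional distribution generation through deep neural networks. arXiv:2107.12466.

\bibitem[Schwartzman(1957)]{schwartzman} Schwartzman, S. (1957). Asymptotic cycles. \emph{Annals of Mathematics} 66.

\bibitem[Shchepin(2026)]{shchepin} Shchepin, E.~V. (2026). On surfaces, that fill the space. arXiv:2610.36766.

\bibitem[Thurston(1976)]{thurston} Thurston, W.~P. (1976). Existence of codimension-one foliations. \emph{Annals of Mathematics} 104.

\bibitem[Wang et~al.(2025)]{wang} Wang, K., Niu, H., Wang, Y. and Li, D. (2025). Deep generative models: complexity, dimensionality, and approximation. arXiv:2504.00820.

\bibitem[Winkelnkemper(1973)]{winkelnkemper} Winkelnkemper, H.~E. (1973). Manifolds as open books. \emph{Bulletin of the American Mathematical Society} 79.

\bibitem[Yang et~al.(2022)]{yang} Yang, Y., Li, Z. and Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks} 145.
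\end{thebibliography}

\end{document}
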